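# OPENNESS OF MULTIFUNCTIONS WITH FINITE DIMENSIONAL RANGE: WHICH COVECTORS MUST BE TESTED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coderivative criterion for openness at a linear rate requires an estimate at every unit covector of the range space. We determine which covectors may be omitted for closed-graph multifunctions between finite dimensional spaces whose values contain no $k$-dimensional convex set. A set may be omitted, for all stable abstract subdifferentials, if and only if each of its compact subsets consists of functionals exposing faces of dimension at least $k$ of a single compact convex set. The rate of openness is preserved. For continuous maps, countably many $C^2$ hypersurfaces of covectors may be omitted, while certain Cantor sets of Hausdorff dimension zero may not. We apply this to approximate multipliers in vector optimization.

**MSC 2020.** 49J53, 54C60, 52A20, 90C29.

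**Key words.** Abstract subdifferential, coderivative, openness at a linear rate, exposed face, d.c. surface, approximate multiplier.

## 1. INTRODUCTION AND PRELIMINARY RESULTS

This paper determines the sets of covectors on which the coderivative condition for openness has to be verified. The criteria of Mordukhovich [8, 9] and Ioffe [6] use the whole dual unit sphere. So does the theorem of Durea [2, Theorem 1], which works with an abstract subdifferential and specifies at which *points* of the graph the condition is needed. In its proof the covectors come from the norm, through nearest points in the values of the multifunction. This suggests asking whether other test functions can avoid prescribed *covectors*. We have not found this question in the literature. When the range is finite dimensional, the answer depends on the flat pieces contained in the values.

We write $B(x,r)$ for an open ball and $S_{Y^*}$ for the dual unit sphere. Euclidean norms are denoted by $|\cdot|$, and $\operatorname{rbd}D$ is the relative boundary of a convex set $D$. Products carry the sum norm. Throughout, $Y$ is a real normed space of finite dimension $m\ge2$. Unless stated otherwise, $X$ is a real Banach space whose dual unit ball is $w^*$-sequentially compact, for instance a separable or an Asplund space.

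Let $\partial$ be an abstract subdifferential. For a closed set $S$ with indicator function $I_S$, put $N(S,z):=\partial I_S(z)$. We require the following properties.

- (S1) On continuous convex functions, $\partial$ is the subdifferential of convex analysis.
- (S2) $N(S,z)$ is a cone.
- (S3) If a Lipschitz function $f$ has a local minimum on $S$ at $z$, then for each $\varepsilon>0$ there are $z_1\in B(z,\varepsilon)$, $z_2\in S\cap B(z,\varepsilon)$, $z_1^*\in\partial f(z_1)$ and $z_2^*\in N(S,z_2)$ with $\|z_1^*+z_2^*\|<\varepsilon$.
- (S4) (Stability.) If $S\ni z_n\to z$ and $N(S,z_n)\ni z_n^*\xrightarrow{w^*}z^*$, then $z^*\in N(S,z)$.

**Remark 1.** These are the parts of the axioms of [2] that we need. In finite dimensions they hold for the limiting (Mordukhovich) subdifferential, whose normals are the limits of Fréchet normals [9].

**Definition 1.** The *coderivative* of a closed-graph multifunction $F:X\rightrightarrows Y$ at $(x,y)\in\operatorname{Gr}F$ is
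$$D^*F(x,y)(y^*):=\{x^*\in X^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,(x,y))\}.$$

For $(x,y)\in\operatorname{Gr}F$, $a,r>0$ and $\Lambda\subset S_{Y^*}$, consider the condition
$$\|x^*\|\ge a\ \text{ whenever }\ x'\in B(x,r),\ y'\in F(x')\cap B(y,ar),\ y^*\in\Lambda,\ x^*\in D^*F(x',y')(y^*).\tag{1}$$
We ask for which $\Lambda$ it implies
$$B(y,ar')\subset F(B(x,r'))\quad\text{for every } r'\in(0,r].\tag{2}$$

For the limiting subdifferential in finite dimensions, two cases are easy. If $F$ is arbitrary, no covector can be omitted: take $F$ constantly equal to a half-space. If $F=f$ is a locally Lipschitz map, every dense $\Lambda$ works, by the formula $D^*f(x)(y^*)=\partial(y^*\circ f)(x)$ and the sum rule [9]. We shall see that continuous maps behave differently from both.

## 2. MAIN RESULTS

For a nonempty compact convex set $C\subset Y$, let $C(y^*)$ be the face on which $y^*$ attains its maximum over $C$. We fix an integer $k$ with $1\le k\le m-1$.

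**Definition 2.** A set $N\subset Y^*\setminus\{0\}$ is *$k$-thin* if there is a compact convex set $C\subset Y$ such that $\dim C(y^*)\ge k$ for every $y^*\in N$.

**Lemma 1.** *Subsets and countable unions of $k$-thin sets are $k$-thin.*

*Proof.* The first assertion is clear. Given compact convex sets $C_n$, take $C=\sum_n\varepsilon_nC_n$, with $\varepsilon_n>0$ decreasing fast enough. Then $C(y^*)$ contains a translate of each $\varepsilon_nC_n(y^*)$. □

**Remark 2.** Thin sets have a known description. For $e\ne0$, identify $\{y^*\mid y^*(e)=1\}$ with $\mathbb R^{m-1}$. Radial projection onto this hyperplane gives a chart of an open hemisphere. The restriction $g$ of the support function of $C$ to the hyperplane satisfies $\dim\partial g(y^*)=\dim C(y^*)$. Conversely, every convex function on $\mathbb R^{m-1}$ agrees on any given ball with such a restriction.

Zajíček [12] proved that, for $k<d$, a subset of $\mathbb R^d$ lies in $\{\dim\partial g\ge k\}$ for some convex $g$ if and only if countably many d.c. surfaces of codimension $k$ cover it. Such a surface is, after a permutation of coordinates, the graph of a map $\mathbb R^{d-k}\to\mathbb R^k$ whose components are differences of convex functions. By Lemma 1, this describes the $k$-thin sets chart by chart when $k<m-1$. The $(m-1)$-thin subsets of $S_{Y^*}$ are the countable ones.

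**Definition 3.** Let $C\subset Y$ be a nonempty compact convex set. A triple $(x',y',y^*)\in\operatorname{Gr}F\times S_{Y^*}$ is *$C$-admissible* if
$$y'\in v+\eta\,C(y^*)\subset F(x')\quad\text{for some } v\in Y \text{ and } \eta>0.$$

The next result does not involve subdifferentials.

**Proposition 1.** *Let $X$ be any Banach space, let $F:X\rightrightarrows Y$ have closed graph, and let $(x,y)\in\operatorname{Gr}F$ and $a,r>0$. Let $C\subset Y$ be nonempty, compact and convex. Suppose that $B(y,ar)\not\subset\overline{F(B(x,r))}$.*

*Then there are $L\in[0,a)$ and a $C$-admissible triple $(x',y',y^*)$, with $x'\in B(x,r)$ and $y'\in B(y,ar)$, such that for every $\varepsilon>0$ the function*
$$(u,v)\mapsto L\|u-x'\|+y^*(v)+\varepsilon\|v-y'\|\tag{3}$$
*has a local minimum on $\operatorname{Gr}F$ at $(x',y')$.*

*Proof.* Take $\bar v\in B(y,ar)\setminus\overline{F(B(x,r))}$ and $b<a$ with $\|\bar v-y\|<br$. Put $e=(y-\bar v)/\|y-\bar v\|$. Let $\mathcal F$ be the family of functions $\varphi:X\to\mathbb R$ that have Lipschitz constant less than $a$ and satisfy $\varphi\ge b\|\cdot-x\|$. For $\varphi\in\mathcal F$ define
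$$T_\varphi(v)=\min\Big\{br,\ \sup_{\rho>0}\,\inf\{\varphi(u)\mid F(u)\cap B(v,\rho)\neq\emptyset\}\Big\}.$$
This function is lower semicontinuous (lsc), takes values in $[0,br]$, and satisfies $T_\varphi(v)\le\varphi(u)$ for $(u,v)\in\operatorname{Gr}F$. If $T_\varphi(v)<br$, there are
$$(u_n,v_n)\in\operatorname{Gr}F\quad\text{with}\quad v_n\to v,\quad\varphi(u_n)\to T_\varphi(v).\tag{4}$$

*Step 1: a trap of maximal dimension.* Call $(\varphi,\ell,D)$ a *trap* if $\varphi\in\mathcal F$, $\ell\in Y^*$, $\ell(e)=1$, the set $D\subset B(y,ar)$ is compact and convex, $e\in\operatorname{span}(D-D)$, and
$$\min_D(T_\varphi+\ell)<\min_{\operatorname{rbd}D}(T_\varphi+\ell).$$
Traps exist. Indeed, for $\varphi=b\|\cdot-x\|$ we have $T_\varphi(y)=0$ and $T_\varphi(\bar v)=br$, so $D=[\bar v,y+\tau e]$ works for small $\tau>0$.

Fix a trap for which $\dim D$ is maximal. Write
$$\operatorname{span}(D-D)=\mathbb Re\oplus V,\quad V\subset\ker\ell,\qquad Y=\mathbb Re\oplus V\oplus W.$$
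Give $H=V\oplus W$ an inner product with $V\perp W$. After a translation of $Y$ we may assume that $0\in D$. We write $v=he+t+s$ as $(h,t,s)$, so that $\ell=h$ on $D$.

Put $M_0=\min_D(T_\varphi+h)$. By lower semicontinuity and compactness, there are $\gamma,\delta>0$ such that $D+\{s\in W\mid |s|\le\delta\}\subset B(y,ar)$ and
$$T_\varphi(h,t,s)+h\ge M_0+6\gamma\quad\text{for }(h,t)\in\operatorname{rbd}D,\ |s|\le\delta.\tag{5}$$

*Step 2: the test function.* Choose $R$ with $|t|+\delta\le R$ on $D$, and $\kappa>0$ with $2\kappa R^2\le\gamma$. For $p,\zeta\in H$ and $\eta>0$ put
$$g(p)=\max_{(h,t,s)\in C}\big(h+\langle p,t+s\rangle\big),\qquad \theta(\zeta)=\max_{p\in H}\Big(\langle p,\zeta\rangle-\eta g(p)-\frac\eta2|p|^2\Big).$$
As the conjugate of a strongly convex function, $\theta$ is convex and $C^1$, and
$$\{\zeta\mid\nabla\theta(\zeta)=p\}=\eta\,(\partial g(p)+p).\tag{6}$$
On this set $\theta-\langle p,\cdot\rangle$ is constant.

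Take $c$ with $|g(p)|\le c(1+|p|)$. Then $\theta\ge-\eta c$ and $\theta(0)\le\eta(c+c^2/2)$. Testing with $p=\zeta/\eta$ gives $\theta(\zeta)\ge\delta^2/(2\eta)-\eta c-c\delta$ when $|\zeta|=\delta$. We may therefore fix $\eta$ so small that
$$\theta\ge-\gamma/2,\qquad\theta(0)\le\gamma,\qquad\theta(\zeta)\ge M_0+6\gamma-\min_Dh\quad\text{if }|\zeta|=\delta.$$

For $v=(h,t,s)$ and $\xi\in V$, write $\zeta=\xi+s$ and define
$$\Psi(v,\xi)=h-\kappa|t-\xi|^2+\theta(\zeta),\qquad\Omega=\{(v,\xi)\mid(h,t)\in D,\ |\zeta|\le\delta\},$$
$$\mu(u)=\min\{\Psi(v,\xi)\mid(v,\xi)\in\Omega,\ v\in F(u)\},$$
where $\min\emptyset=+\infty$. Since $\Omega$ is compact and $\operatorname{Gr}F$ is closed, $\mu$ is lsc and bounded below.

Suppose that $\varphi'\in\mathcal F$ satisfies
$$T_\varphi\le T_{\varphi'}\le T_\varphi+\gamma.\tag{7}$$
Testing with $\zeta=0$ shows that $\min_\Omega(T_{\varphi'}+\Psi)\le M_0+2\gamma$. On the boundary of $\Omega$, (5) and the choice of $\eta$ give $T_{\varphi'}+\Psi\ge M_0+5\gamma$. Hence every minimizer is interior to $\Omega$. At a minimizer we also have $T_{\varphi'}<br$, since otherwise a small decrease of $h$ would lower the value. By (4),
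$$\inf_X(\varphi'+\mu)=\min_\Omega(T_{\varphi'}+\Psi)\le M_0+2\gamma.\tag{8}$$

*Step 3: choice of the triple.* For $\varepsilon_0>0$, Ekeland's principle [4] gives a point $x'$ that minimizes $\varphi+\mu+\varepsilon_0\|\cdot-x'\|$ and satisfies
$$M:=(\varphi+\mu)(x')\le\inf(\varphi+\mu)+1.$$
This inequality bounds $\|x'-x\|$ independently of $\varepsilon_0$. Only points of $B(x,r)$ contribute to values of $T_\varphi$ below $br$. Thus, for small $\varepsilon_0$, the function $\varphi_1=\varphi+2\varepsilon_0\|\cdot-x'\|$ belongs to $\mathcal F$ and satisfies (7).

Put $T=T_{\varphi_1}$. We have $\varphi_1+\mu\ge M+\varepsilon_0\|\cdot-x'\|$, and (8) gives $M=\min_\Omega(T+\Psi)\le M_0+2\gamma$. We claim that
$$\text{every minimizer }(v,\xi)\text{ of }T+\Psi\text{ on }\Omega\text{ satisfies } v\in F(x')\text{ and } T(v)=\varphi(x').\tag{9}$$
Indeed, a sequence (4) for $\varphi_1$ satisfies, for large $n$,
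$$M+\varepsilon_0\|u_n-x'\|\le\varphi_1(u_n)+\Psi(v_n,\xi)\longrightarrow M.$$
So $u_n\to x'$, and (9) follows because the graph is closed.

Let $(y',\xi')$ attain $\mu(x')$, and write $y'=(h',t',s')$ and $\zeta'=\xi'+s'$. This pair minimizes $T+\Psi$. It is therefore interior to $\Omega$, and $\varphi(x')=T(y')<br$. In particular, $x'\in B(x,r)$ and $y'\in B(y,ar)$.

Write $p=\nabla\theta(\zeta')=p_1+p_2$, with $p_1\in V$ and $p_2\in W$. Minimality in $\xi$ gives $p_1=2\kappa(\xi'-t')$. Hence the derivative of $\Psi(\cdot,\xi')$ at $y'$ is
$$v^*(h,t,s)=h+\langle p,t+s\rangle.$$
Put $y^*=v^*/\|v^*\|$, and note that $\|v^*\|\ge v^*(e)=1$. The function $\varphi_1(u)+\Psi(v,\xi')$ has a local minimum on $\operatorname{Gr}F$ at $(x',y')$. This proves the assertion about (3), with $L$ the Lipschitz constant of $\varphi_1$.

*Step 4: concavity in the remaining directions.* We have $|\langle p_1,t\rangle|\le\gamma$ on $D$. For $s\in W$ with $|s|\le\delta$, put
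$$w(s)=\min_{(h,t)\in D}\big(T(h,t,s)+h+\langle p_1,t\rangle\big),\qquad\tilde w=\min\{w,\,M_0+5\gamma\}.$$
We claim that $\tilde w$ is concave. Otherwise there are a segment $[s_0,s_1]$ and an affine function $\lambda$ that equals $\tilde w$ at the endpoints and exceeds it at some intermediate point. On this segment $\lambda\le M_0+5\gamma$. Using (5), we see that
$$T(h,t,s)+h+\langle p_1,t\rangle-\lambda(s)$$
is nonnegative on the relative boundary of $D+[s_0,s_1]$ and negative somewhere in that set. This gives a trap of larger dimension, a contradiction.

Moreover,
$$w(s')\le M+\kappa|t'-\xi'|^2-\theta(\zeta')+\gamma\le M_0+4\gamma.$$
Since $\tilde w$ is continuous at the interior point $s'$, the function $w$ coincides with $\tilde w$, and is concave, near $s'$.

*Step 5: admissibility.* For $\zeta=\xi+s$ with $|\zeta|\le\delta$, put
$$J(\zeta)=w(s)-\langle p_1,\xi\rangle+\frac{|p_1|^2}{4\kappa}+\theta(\zeta).$$
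If $(h,t)$ attains $w(s)$ and $v=(h,t,s)$, completing the square gives
$$M\le T(v)+\Psi(v,\xi)=J(\zeta)-\kappa\,|(t-\xi)-(t'-\xi')|^2.\tag{10}$$
Testing $w(s')$ with $(h',t')$ gives $J(\zeta')\le M$. So $J$ attains its minimum $M$ at $\zeta'$. Since $\theta$ is differentiable, every supergradient of $w$ at $s'$ must equal $-p_2$. Consequently,
$$J(\zeta)\le M+\theta(\zeta)-\theta(\zeta')-\langle p,\zeta-\zeta'\rangle\quad\text{near }\zeta'.$$

Let $A$ be the set (6), which contains $\zeta'$. For small $\tau>0$ we obtain $J=M$ on $A'=\zeta'+\tau(A-\zeta')$. Take $\zeta\in A'$ and $v$ as in (10). Then $t-\xi=t'-\xi'$, and (9) gives $v\in F(x')$ and $T(v)=T(y')$. It follows that $h+\theta(\zeta)=h'+\theta(\zeta')$, that is,
$$v-y'=(\zeta-\zeta')-\langle p,\zeta-\zeta'\rangle e.$$

As $\zeta$ runs through $A'$, these points $v$ form a subset of $F(x')$ that contains $y'$ and lies in a level set of $y^*$. Its projection onto $H$ along $e$ is a translate of $\tau\eta\,\partial g(p)$. The set $\partial g(p)$ is the projection of $C(y^*)$, and the projection is injective on each level set of $y^*$. So this subset is a translate of $\tau\eta\,C(y^*)$. □

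We can now prove the openness criterion.

**Theorem 1.** *Let $F:X\rightrightarrows Y$ have closed graph, let $(x,y)\in\operatorname{Gr}F$ and $a,r>0$, and let $C\subset Y$ be nonempty, compact and convex. Suppose that*
$$\|x^*\|\ge a\quad\text{for all }x^*\in D^*F(x',y')(y^*)$$
*whenever $(x',y',y^*)$ is $C$-admissible, $x'\in B(x,r)$ and $y'\in B(y,ar)$. Then (2) holds.*

*Proof.* Suppose that $B(y,ar)\not\subset\overline{F(B(x,r))}$, and take the triple from Proposition 1. Apply (S3) and (S1) to (3) with $\varepsilon=1/n$. We obtain normals $(x_n^*,-y_n^*)$ to $\operatorname{Gr}F$, at points tending to $(x',y')$, such that
$$\|x_n^*\|\le L+1/n,\qquad\|y_n^*-y^*\|\le2/n.$$
Pass to a $w^*$-convergent subsequence. By (S4), its limit is an element of $D^*F(x',y')(y^*)$ of norm at most $L<a$, a contradiction.

The same argument gives
$$B(v,a\rho)\subset\overline{F(B(u,\rho))}\tag{11}$$
whenever $(u,v)\in\operatorname{Gr}F$ and $B(u,\rho)\times B(v,a\rho)\subset B(x,r)\times B(y,ar)$.

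The closure is removed by the classical iteration (see, e.g., [11]). Given $\bar v\in B(y,ar')$, take $r_0<r'$ with $\|\bar v-y\|<ar_0$, and put $r_n=2^{-n-1}(r'-r_0)$ for $n\ge1$. Starting from $(x_0,y_0)=(x,y)$, use (11) to choose $(x_{n+1},y_{n+1})\in\operatorname{Gr}F$ with
$$\|x_{n+1}-x_n\|<r_n,\qquad\|y_{n+1}-\bar v\|<ar_{n+1}.$$
This is possible because, for $n\ge1$, we have $\|x_n-x\|+r_n<r'$ and $\|y_n-y\|+ar_n<ar'$. The sequence $(x_n)$ converges to some $\bar u\in B(x,r')$, and $\bar v\in F(\bar u)$. □

**Corollary 1.** *Suppose that $F$ has closed graph and that no value of $F$ contains a $k$-dimensional convex set. If $S_{Y^*}\setminus\Lambda$ is $k$-thin, then (1) implies (2).*

*Proof.* Take $C$ as in Definition 2. Every $C$-admissible triple has $\dim C(y^*)<k$, and hence $y^*\in\Lambda$. □

**Remark 3.** If $\Lambda$ is relatively open, Corollary 1 holds for every Banach space $X$ and without (S4). Indeed, $y_n^*/\|y_n^*\|\in\Lambda$ for large $n$, so (S2) already gives the contradiction. Theorem 1 also holds for the limiting coderivative on Asplund spaces. There the normals supplied by (S3) may be taken to be Fréchet normals, and their limit is a limiting normal by definition.

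We turn to the converse. Put $d=m-1$ and identify $Y$ with $\mathbb R^d\times\mathbb R$. For $p\in\mathbb R^d$, define $p^\sharp\in Y^*$ by $p^\sharp(t,h)=h-\langle p,t\rangle$. Let $Q$ be the closed unit ball of $\mathbb R^d$. A subset of $Q$ will be called *$\rho$-large* if it contains a $k$-dimensional disc of radius $\rho$. By compactness, the upper limit of a sequence of $\rho$-large sets is $\rho$-large.

**Lemma 2.** *Let $P\subset\mathbb R^d$ be bounded, suppose that $P^\sharp$ is not $k$-thin, and let $\rho>0$. Then there are affine functions $\lambda_1,\dots,\lambda_n$ with gradients in $P$, and $\gamma>0$, such that none of the sets*
$$\{t\in Q\mid\lambda_i(t)\le\min_l\lambda_l(t)+\gamma\}\tag{12}$$
*is $\rho$-large.*

*Proof.* Call the sets (12) with $\gamma=0$ *cells*. By the observation on upper limits, it suffices to find a family with no $\rho$-large cell. Suppose that there is none.

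Let $(p_i)$ be a dense sequence in $P$. Fix $n$ and $R>2n\max_{i\le n}|p_i|$. For $\nu$ in the standard simplex $\Delta\subset\mathbb R^n$, consider the functions
$$\lambda_i(t)=\langle p_i,t\rangle-R\nu_i.$$
Let $\Delta_i$ be the set of $\nu$ for which the $i$-th cell is $\rho$-large. The sets $\Delta_i$ are closed and cover $\Delta$. If $\nu_i=0$, the $i$-th cell is empty, because some $\nu_l\ge1/n$. Hence each face of $\Delta$ is covered by the sets indexed by its vertices. By the Knaster–Kuratowski–Mazurkiewicz theorem [7], the $\Delta_i$ have a common point.

For this point put $\sigma_n=\min_i\lambda_i-\min_i\lambda_i(0)$. For every $i\le n$, the function $\sigma_n-\langle p_i,\cdot\rangle$ attains its maximum over $Q$ on a $\rho$-large set. The $\sigma_n$ are equi-Lipschitz, so a subsequence converges uniformly on $Q$ to some $\sigma$. By density and passage to upper limits, $\sigma-\langle p,\cdot\rangle$ attains its maximum on a $\rho$-large set for every $p\in P$. The convex hull of the graph of $\sigma$ then shows that $P^\sharp$ is $k$-thin, a contradiction. □

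**Theorem 2.** *Let $N\subset S_{Y^*}$ be compact and not $k$-thin. Then there are an upper semicontinuous multifunction $F:\mathbb R^{m+1}\rightrightarrows Y$, a point $(x,y)\in\operatorname{Gr}F$ and $a,r>0$ such that:*

a) *the values of $F$ are nonempty compact convex sets of dimension less than $k$;*

b) *condition (1) holds for the limiting coderivative, with $\Lambda=S_{Y^*}\setminus N$;*

c) *$y$ is not interior to the range of $F$, and for every $v$ in that range there is $y^*\in N$ with $y^*(v-y)\ge0$.*

*In particular, for $k=1$ the multifunction $F$ is a continuous map.*

*Proof.* Remove from $N$ all its relatively open $k$-thin subsets. By the Lindelöf property and Lemma 1, the remainder $N'$ is nonempty and compact, and none of its nonempty relatively open subsets is $k$-thin. Choose the coordinates so that $0^\sharp\in N'$, and put
$$P=\{p\in\mathbb R^d\mid p^\sharp\in\mathbb R_+N'\}.$$
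This set is closed, and Lemma 2 applies to $P\cap B(p,\varepsilon)$ for all $p\in P$ and $\varepsilon>0$.

*Step 1: a tree of affine functions.* The root, at level $0$, is the zero function. Put $\varepsilon_1=1$. Let $\lambda$ be a node of level $n-1$, with gradient $p\in P$. Apply Lemma 2 to $P\cap B(p,\varepsilon_n)$ with $\rho=1/n$. Discard the functions with empty cell, and add a common constant so that $\min_i\lambda_i(0)=\lambda(0)$. The remaining $\lambda_i$ are the children of $\lambda$.

On $Q$ we have $|\min_l\lambda_l-\lambda|\le\varepsilon_n$. Each $\lambda_i$ equals this minimum somewhere in $Q$, so $|\lambda_i-\lambda|\le3\varepsilon_n$ on $Q$. Let $\gamma_n$ be the least of the constants $\gamma$ used at level $n$, and put
$$\varepsilon_{n+1}=\min\{\varepsilon_n/2,\ \gamma_n/18\}.$$

Let $\Sigma$ be the compact space of infinite branches. Along $\omega\in\Sigma$ the nodes converge to an affine function $\lambda_\omega$ with gradient $p_\omega\in P$. It depends continuously on $\omega$, and on $Q$ it differs from the node of level $n$ by at most $\gamma_n/3$.

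Using nested families of disjoint closed intervals, choose a continuous injection $\omega\mapsto c_\omega\in\mathbb R$ such that $|c_\omega-c_{\omega'}|\le\gamma_n/3$ whenever $\omega$ and $\omega'$ share their node of level $n-1$. Define
$$\psi(t,u)=\min_{\omega\in\Sigma}\big(\lambda_\omega(t)+|u-c_\omega|\big),\qquad E=\{(t,c_\omega)\mid t\in Q,\ \omega\in\Sigma,\ \psi(t,c_\omega)=\lambda_\omega(t)\}.$$
The set $E$ is nonempty and compact. Its slices $E_u=\{t\mid(t,u)\in E\}$ are convex, since each nonempty slice is an intersection of $Q$ with half-spaces.

Let $t\in E_{c_\omega}$, and let $\lambda_i$ be the node of $\omega$ of level $n$. For a sibling $\lambda_l$ of this node, choose a branch $\omega'$ through $\lambda_l$. Then
$$\lambda_i(t)\le\lambda_\omega(t)+\gamma_n/3\le\lambda_{\omega'}(t)+2\gamma_n/3\le\lambda_l(t)+\gamma_n.$$
So $E_{c_\omega}$ lies in one of the sets (12), and is not $(1/n)$-large. As $n$ is arbitrary, every nonempty slice $E_u$ has dimension less than $k$.

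*Step 2: the multifunction.* Let $(\xi_n)_{n\ge1}$ be dense in the unit sphere of $\mathbb R^d$. Put
$$E^n=\{(\langle\xi_n,t\rangle,u)\mid(t,u)\in E\},\qquad\chi_n=\min\{1,d(\cdot,E^n)\},$$
$$K(t,u)=\sum_{n\ge1}2^{-n}\xi_n\int_0^{\langle\xi_n,t\rangle}\chi_n(s,u)\,ds.$$
Then
$$|K(t,u)-K(t',u)|\le|t-t'|,\qquad|K(t,u)-K(t,u')|\le|t|\,|u-u'|.\tag{13}$$
The map $K(\cdot,u)$ is $C^1$, and its derivative vanishes on $E_u$. In particular, it is constant on $E_u$.

Since $\chi_n(s,u)=1$ for $|s|\ge2$, there is $c>0$ such that
$$\langle K(t,u),t\rangle\ge c|t|^2-2|t|.\tag{14}$$
Thus $K(\cdot,u)$ is the gradient of a convex function of superlinear growth, and so it maps $\mathbb R^d$ onto $\mathbb R^d$.

Suppose that $K(t,u)=K(t',u)$ with $t\ne t'$. Every term of the series for $\langle K(t,u)-K(t',u),t-t'\rangle$ is nonnegative, so every term vanishes. Hence $(\langle\xi_n,t\rangle,u)\in E^n$ whenever $\langle\xi_n,t-t'\rangle\ne0$. These directions are dense in the sphere, and separation gives $t\in E_u$. Likewise $t'\in E_u$. Every fibre of $K(\cdot,u)$ is therefore a point or $E_u$.

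On $\mathbb R^{m+1}=\mathbb R^d\times\mathbb R\times\mathbb R$ define
$$F(z,u,s)=\{(t,\ \psi(t,u)+|s|)\mid K(t,u)=z\}.$$
The graph is closed, and $F$ is locally bounded by (14). So $F$ is upper semicontinuous. Assertion a) holds because $\psi(\cdot,u)$ is affine on $E_u$.

Put $\sigma=\min_\omega\lambda_\omega$. The range of $F$ is $\{(t,h)\mid h\ge\sigma(t)\}$. Take its boundary point $y=(0,\sigma(0))$ and any $x\in F^{-1}(y)$. If $v=(t,h)$ lies in the range, then $h\ge\lambda_\omega(t)$ for some $\omega$, and
$$p_\omega^\sharp(v-y)\ge\lambda_\omega(0)-\sigma(0)\ge0.$$
This proves c).

*Step 3: the coderivative.* The graph has a locally Lipschitz parametrization by $(t,u,s)$. Let $(x^*,-y^*)$ be a Fréchet normal at a point with $|t|<1$, and write $y^*=(q,\beta)\in\mathbb R^d\times\mathbb R$. If the parameters change by $O(\tau)$, the corresponding increments satisfy
$$\langle q,\Delta t\rangle+\beta\,\Delta h\ge-\|x^*\|\,\|\Delta x\|-o(\tau).\tag{15}$$
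Put $L_0=\max_\omega|p_\omega|$. Increasing $|s|$, and separately varying $t$, we obtain from (13) and (15)
$$\beta\ge-\|x^*\|,\qquad|q|\le\|x^*\|+L_0|\beta|.$$
Therefore $\beta\le2\|x^*\|$ implies $\|x^*\|\ge a\|y^*\|$, where $a>0$ depends only on $L_0$ and the norm of $Y$.

Suppose now that $\beta>2\|x^*\|$, and let $\omega$ attain the minimum defining $\psi(t,u)$. If $u\ne c_\omega$, move $u$ a distance $\tau$ towards $c_\omega$. Then $\Delta h=-\tau$ and $\|\Delta x\|\le2\tau$, contrary to (15). Hence $u=c_\omega$ and $(t,u)\in E$.

Replace $t$ by $t+\tau t_1$, with $t_1\in\mathbb R^d$ arbitrary. Since the derivative of $K(\cdot,u)$ vanishes at $t$, we have $\|\Delta x\|=o(\tau)$. Also $\Delta h\le\tau\langle p_\omega,t_1\rangle$. As $\beta>0$, (15) yields $\langle q+\beta p_\omega,t_1\rangle\ge0$ for every $t_1$. Thus $y^*=\beta p_\omega^\sharp$.

We have proved that
$$\|x^*\|\ge a\|y^*\|\quad\text{or}\quad y^*\in\mathbb R_+N.$$
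This condition is closed, so it holds for all limiting normals at points with $|t|<1$. Assertion b) follows for small $r$. □

The two theorems give the characterization.

**Theorem 3.** *For $\Lambda\subset S_{Y^*}$ the following assertions are equivalent.*

a) *Every compact subset of $S_{Y^*}\setminus\Lambda$ is $k$-thin.*

b) *Condition (1) implies (2) for every finite dimensional $X$, every $\partial$ satisfying (S1)–(S4), and every closed-graph $F:X\rightrightarrows Y$ whose values contain no $k$-dimensional convex set.*

c) *For the limiting coderivative, condition (1) implies $y\in\operatorname{int}F(\mathbb R^{m+1})$ for every upper semicontinuous $F:\mathbb R^{m+1}\rightrightarrows Y$ with nonempty compact convex values of dimension less than $k$.*

*Proof.* Assume a) and (1). Let $N_n$ be the set of unit covectors $y^*$ for which there are $(x',y')\in\operatorname{Gr}F$ and $x^*\in D^*F(x',y')(y^*)$ with
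$$\|x'-x\|\le r-1/n,\qquad\|y'-y\|\le ar-1/n,\qquad\|x^*\|\le a-1/n.$$
By (S4), $N_n$ is compact. By (1), it does not meet $\Lambda$. Hence $\bigcup_nN_n$ is $k$-thin, and Corollary 1, applied to its complement, gives (2). Thus a) implies b).

Clearly b) implies c). Finally, c) implies a) by Theorem 2. □

**Remark 4.** Consider $k=1$, the case that covers single-valued maps.

a) For $m=2$, a set may be omitted exactly when it contains no Cantor set. A Borel set may therefore be omitted exactly when it is countable.

b) For $m\ge3$, every countable union of $C^2$ hypersurfaces in the charts of Remark 2 may be omitted. Here $C^2$ cannot be replaced by $C^1$. For $m=3$, take the graph over $[0,1]$ of a function $f$ whose derivative is continuous, at least $1$, and nowhere differentiable. If this arc were $1$-thin, Baire's theorem would place a subarc in a single d.c. curve. Then $f'$ would have bounded variation on an interval, which is impossible.

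c) For any Cantor set $A\subset\mathbb R$, the product $A^{m-1}$, placed in a chart, is not $1$-thin. Indeed, a convex function is differentiable wherever all its partial derivatives exist, and the $i$-th one exists off a countable subset of each line parallel to the $i$-th axis. By Fubini's theorem, the function is differentiable almost everywhere for any product of nonatomic probability measures on $A$. Choosing $A$ of box dimension zero, we obtain a Cantor set of Hausdorff dimension zero that cannot be omitted, even for continuous maps.

We end this section with a comparison with earlier work. For $C=\{0\}$, Theorem 1 reduces to the usual coderivative criterion for a finite dimensional range [2, 6, 8, 9]. Other choices of $C$ weaken its hypothesis and keep its conclusion. Restrictions on covectors also occur in the directional criteria of [1, 3], but those conclude only directional openness. The small sets that appear here are Zajíček's [12], and they also govern the existence of optimal transport maps [5]. The use of a covering theorem in Lemma 2 follows a pattern familiar from fair division [10]. We do not treat infinite dimensional ranges, and we do not claim that the dimension $m+1$ in Theorem 2 is minimal.

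## 3. AN APPLICATION TO AN OPTIMIZATION PROBLEM

In this section $Y\ne\{0\}$ and $Z$ are finite dimensional spaces with $\dim(Y\times Z)\ge2$. They are ordered by closed convex pointed cones $Y_+$ and $Z_+$, with $\operatorname{int}Y_+\ne\emptyset$. The positive dual cones are denoted by $Y_+^*$ and $Z_+^*$. For closed-graph multifunctions $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$, put $(F\times G)(x)=F(x)\times G(x)$ and consider
$$\text{(P)}\qquad\text{minimize }F(x)\quad\text{subject to}\quad G(x)\cap(-Z_+)\ne\emptyset.$$

**Definition 4.** A point $(x_0,y_0,z_0)\in\operatorname{Gr}(F\times G)$ with $z_0\in-Z_+$ is a *weak local solution* of (P) if $F(x)\cap(y_0-\operatorname{int}Y_+)=\emptyset$ for all feasible $x$ near $x_0$.

For $\varepsilon>0$, a unit covector $(y^*,z^*)$ is an *$\varepsilon$-multiplier* if $D^*(F\times G)(x,y,z)(y^*,z^*)$ contains an element of norm less than $\varepsilon$ for some $(x,y,z)\in\operatorname{Gr}(F\times G)\cap B((x_0,y_0,z_0),\varepsilon)$. We denote the set of $\varepsilon$-multipliers by $M_\varepsilon$.

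The multiplier rule in [2, Theorem 5] rests on the fact that all the sets $M_\varepsilon$ are nonempty. We can now say how small they can be.

**Theorem 4.** a) *Let $(x_0,y_0,z_0)$ be a weak local solution of (P), and let $1\le k<\dim(Y\times Z)$. If no value of $F\times G$ contains a $k$-dimensional convex set, then $M_\varepsilon$ is not $k$-thin for any $\varepsilon>0$.*

b) *Let $N$ be a compact set of unit covectors in $Y_+^*\times Z_+^*$ that is not $1$-thin. Then there is a problem (P), with $X$ finite dimensional and $F,G$ single-valued and continuous, that has a weak local solution at which $M_\varepsilon\subset N$ for the limiting coderivative and all small $\varepsilon$.*

*Proof.* a) Take $e\in\operatorname{int}Y_+$. For small $r$, no point $(y_0-\tau e,z_0)$ with $\tau>0$ belongs to $(F\times G)(B(x_0,r))$. So (2) fails for $F\times G$. On the other hand, (1) holds for small $r$, with $a=\varepsilon$ and $\Lambda$ the complement of $M_\varepsilon$. By Corollary 1, $M_\varepsilon$ is not $k$-thin.

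b) The nonzero covectors with $y^*=0$ form a $1$-thin set: take for $C$ a segment in $Y\times\{0\}$. By Lemma 1, for some $n$ the compact set
$$N_1=\{(y^*,z^*)\in N\mid\|y^*\|\ge1/n\}$$
is not $1$-thin. Apply Theorem 2 to $N_1$ in $Y\times Z$. We obtain a continuous map $(f,g)$ and a point $x_0$. After subtracting a constant, we may assume that $f(x_0)=0$ and $g(x_0)=0$. Put $F=\{f\}$ and $G=\{g\}$.

If $g(x)\in-Z_+$ and $f(x)\in-\operatorname{int}Y_+$, then every element of $N_1$ is negative at $(f(x),g(x))$. This contradicts Theorem 2 c). Hence $(x_0,0,0)$ is a weak local solution. By Theorem 2 b), $M_\varepsilon\subset N_1$ whenever $\varepsilon\le\min\{a,r,ar\}$. □

**Remark 5.** For continuous single-valued data, $\varepsilon$-multipliers can therefore be chosen outside any prescribed countable union of d.c. hypersurfaces, with no convexity or qualification condition. They cannot always be chosen in a prescribed open set of full measure.
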